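# ON THE DISPERSION OF MAXIMUM LIKELIHOOD ESTIMATES IN INFINITE DIMENSIONAL CONVEX PARAMETER SPACES

Claude

*Autonomous unpublished manuscript*

We study maximum likelihood from $n$ i.i.d. observations in a smooth, well-posed model whose parameter space is compact and convex, with a finite entropy integral in a supremum-type norm. The scores are assumed bounded or, under somewhat stronger conditions, to have an envelope with all moments. We prove that, in the Fisher metric magnified by $\sqrt n$, the law of the estimate asymptotically satisfies the Gaussian isoperimetric inequality. The information bound also becomes an asymptotic *upper* bound for the variance of every Lipschitz plug-in estimate. At an interior parameter, the plug-in estimate of every bounded, strictly differentiable functional, centered at its mean, is asymptotically linear with the efficient influence function. This requires no smoothness of the least favorable direction, but the centering cannot be omitted. The entropy index $\alpha=1/2$ is critical. For each $\alpha<1/2$ we construct a model with a smooth concave log-likelihood in which the maximum likelihood estimate of a scalar parameter is regular and asymptotically normal, yet inefficient.

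*Key words and phrases.* Maximum likelihood, information bound, isoperimetric inequality, martingale representation, semiparametric models.

## 1. Introduction

Suppose that $Y_1,\dots,Y_n$ are independent with common density $p_{\phi_0}$, where $\phi_0$ lies in a convex set $\Phi$. Put $l_\phi=\log p_\phi$ and let $\hat\phi_n$ maximize $n^{-1}\sum l_\phi(Y_i)$ over $\Phi$. A point at which this criterion is within $\varepsilon_n$ of its maximum is an $\varepsilon_n$-MLE.

In a regular Euclidean model, $\sqrt n(\hat\phi_n-\phi_0)$ is asymptotically standard Gaussian for the Fisher norm $\|\cdot\|$. This single fact governs all plug-in estimates $\rho(\hat\phi_n)$. In an infinite dimensional model the same vector is typically unbounded in probability.

Wong and Severini (1991) asked how much of the Euclidean theory survives. They obtained the rate $n^{-\alpha/(2\alpha+1)}$ when the scores have $L_\infty$ entropy $O(\varepsilon^{-1/\alpha})$ with $\alpha>1/2$. They proved efficiency of $\rho(\hat\phi_n)$ under three further conditions:

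- a convergence rate matched to the smoothness of $\rho$ (their F1);
- membership of the gradient $v^*$ of $\rho$ in the span of $\Phi-\phi_0$, rather than in its closure (F2);
- stochastic equicontinuity (F3).

They pointed out that positive information is not sufficient. Their theory leaves open the behavior of the estimate in the remaining directions, and for functionals that are not smooth.

We show that, in the same entropy range, a single fact again governs all functionals. Let $\mathsf N$ be the standard normal distribution function. Under the conditions of Section 2.1, for each $r>0$ and uniformly over Borel sets $A\subset\Phi$,

$$
\Pr\{\sqrt n\,\operatorname{dist}(\hat\phi_n,A)\le r\}\ \ge\ \mathsf N\big(\mathsf N^{-1}(\Pr\{\hat\phi_n\in A\})+r\big)-o(1), \tag{1}
$$

where the distance is in the Fisher norm. Without the $o(1)$, this is the isoperimetric inequality of the standard Gaussian measure [Borell (1975)]. Thus the estimate is asymptotically at least as concentrated as the Euclidean theory would predict, although not necessarily about $\phi_0$.

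Inequality (1) and its variance counterpart form Theorem 1. It follows that the standard deviation of an arbitrary bounded plug-in estimate is at most of the order of the modulus of continuity of the functional (Corollary 1). At interior points the information bound is attained, up to a nonrandom shift, without (F1)–(F3) (Theorem 2). In these models, therefore, maximum likelihood can fail to be efficient only through bias. For $\alpha<1/2$ this is false, even when (F2) holds (Theorem 3).

We now describe related work. Later efficiency theorems retain some regularity of the gradient. Shen (1997) requires that it be approximable at a suitable rate. Murphy and van der Vaart (2000) assume a least favorable submodel and a no-bias condition. Nickl (2007) treats sufficiently smooth linear functionals of a density. The impossibility results of Ritov and Bickel (1990) and Bickel and Ritov (2003) show why such restrictions are needed when the estimate is centered at the true value.

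In the Gaussian sequence model, the estimate is a contraction of a Gaussian vector, so (1) is immediate. van de Geer and Wainwright (2017) used this to sharpen the concentration theorem of Chatterjee (2014), and identified the lack of such an argument as the main obstacle in other models. For an error of size $s_n$, their general theory gives fluctuations of order $s_n^{1/2}n^{-1/4}$, up to logarithms. It allows penalties and weaker complexity conditions than ours. Theorem 1 gives $n^{-1/2}$, with the sharp constant, for the error norm and all other Lipschitz functionals.

Kur, Putterman and Rakhlin (2023) gave conditions under which the integrated variance of convex least squares has the minimax order. Wang (2026) bounded the variances of point values and empirical linear functionals in Lipschitz regression with Gaussian errors, in every dimension. Louart (2026) studies regularized M-estimates under a Poincaré inequality for the data. We assume no such inequality, and the observations may be discrete.

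Section 2 contains the conditions and results. Section 3 treats density estimation, semiparametric regression and a model in which the shift is not negligible. The proofs are in Section 4.

## 2. Main results

### 2.1. Regularity conditions

Let $\Phi$ be a compact convex subset of a normed space with norm $\|\cdot\|_s$, and let $V$ be the span of $\Phi-\phi_0$. Let $H(\varepsilon)$ be the logarithm of the $\varepsilon$-covering number of $\Phi$ in this norm, and put

$$J(\delta)=\int_0^\delta\sqrt{1+H(\varepsilon)}\,d\varepsilon .$$

We write $Pf$ for the expectation of $f(Y)$ under $\phi_0$, and $P_nf$ for its sample mean. The letters $c,C$ denote positive constants whose values may change.

**CONDITION C1.** For every $y$, the function $l_\phi(y)$ is finite. There are linear forms $l'_\phi[\cdot](y)$ and symmetric bilinear forms $l''_\phi[\cdot,\cdot](y)$ on $V$ such that, along segments of $\Phi$,

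$$\tfrac{d}{dr}l_{\phi+rk}=l'_{\phi+rk}[k],\qquad \tfrac{d}{dr}l'_{\phi+rk}[h]=l''_{\phi+rk}[h,k].$$

There are seminorms $|h|_y\le\|h\|_s$ and a function $w(y)\ge1$ such that

$$|l'_\phi[h]|\le w\|h\|_s,\qquad |l''_\phi[h,k]|\le w|h|_y|k|_y,\qquad |(l''_\phi-l''_\psi)[h,k]|\le w\|\phi-\psi\|_s|h|_y|k|_y .$$

All these quantities are measurable in $y$.

**CONDITION C2.** We have $K(\phi):=P(l_{\phi_0}-l_\phi)>0$ for $\phi\ne\phi_0$. For nonzero $h\in V$, the score $s[h]=l'_{\phi_0}[h]$ satisfies

$$Ps[h]=0,\qquad \|h\|^2:=Ps[h]^2=-Pl''_{\phi_0}[h,h]>0,\qquad P|h|_Y^2\le C\|h\|^2 .$$

**CONDITION C3.** One of the following holds.

(a) The function $w$ is bounded and $J(1)<\infty$.

(b) The function $w$ has all moments under $P$, $H(\varepsilon)=O(\varepsilon^{-1/\alpha})$ for some $\alpha>1/2$, and $K(\phi)\ge c\|\phi-\phi_0\|_s^q$ for some $q\ge1$.

Let $\bar V$ be the completion of $V$ for the Fisher inner product $\langle h,k\rangle=Ps[h]s[k]$. The map $s$ extends to an isometry of $\bar V$ into $L_2(P)$. Note that $\|h\|\le C\|h\|_s$. Measurable maximizers exist by compactness and continuity, and $\hat\phi_n$ denotes any one of them.

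**REMARKS.** (i) The typical case of C1 is a log-likelihood that depends smoothly on finitely many evaluations of $\phi$, with $|h|_y$ the size of the corresponding evaluations of $h$. Concavity is not assumed. The scores are Lipschitz in $(\phi,h)$, so $H$ plays the role of the entropy of the score functions.

(ii) The last inequality of C2 is what we mean by a well-posed model. It is not designed for problems such as deconvolution. Conditions C1 and C2 replace Conditions A1–A4 of Wong and Severini (1991), and are not consequences of them.

### 2.2. Concentration of the estimate

We recover a functional of the maximizer from the difference of two maxima. Each maximum may have a diverging variance, so we need to represent it with an error that does not grow with $n$. The following lemma does this without convexity or smoothness. Here and below, $E_i$ is conditional expectation given $Y_1,\dots,Y_i$.

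**BASIC LEMMA.** *Let $\phi\mapsto m_\phi$ be a continuous map from a compact metric space into the bounded measurable functions with the supremum norm. Let $N(\varepsilon)$ be the covering numbers of its range, and suppose that $\mathcal J=\int_0^\infty\sqrt{\log N(\varepsilon)}\,d\varepsilon<\infty$. For a nonrandom continuous function $b$, put*

$$S=\max_\phi\Big\{\sum_{i=1}^n m_\phi(Y_i)+b(\phi)\Big\}.$$

*Let $\hat\phi$ be a measurable maximizer, and define random functions $M_i(y)=E_i\,m_{\hat\phi}(y)$. Then*

$$E_iS-E_{i-1}S=M_{i-1}(Y_i)-PM_{i-1}+r_i,\qquad \sum_{i=1}^nEr_i^2\le C\mathcal J^2,$$

*where $C$ is universal.*

This is an approximate Clark–Ocone formula. Linearization of an optimal value about its mean also underlies the central limit theorem of del Barrio and Loubes (2019), who use the Efron–Stein inequality. We need the much smaller remainder given here.

**THEOREM 1.** *Suppose that Conditions* C1–C3 *hold at $\phi_0\in\Phi$, which may be a boundary point.*

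(i) *For each $r>0$, inequality* (1) *holds uniformly over Borel sets $A\subset\Phi$.*

(ii) *With the supremum taken over all $\rho$ satisfying $|\rho(\phi)-\rho(\psi)|\le\|\phi-\psi\|$ on $\Phi$,*

$$\limsup_{n\to\infty}\ \sup_\rho\ n\operatorname{Var}\rho(\hat\phi_n)\le1 .$$

(iii) *If $\varepsilon_n=o(n^{-1})$, every $\varepsilon_n$-MLE is within $o_p(n^{-1/2})$ of $\hat\phi_n$ in the Fisher norm.*

For a general functional, define

$$\omega_\rho(\varepsilon)=\sup\{|\rho(\phi)-\rho(\psi)|:\ \phi,\psi\in\Phi,\ \|\phi-\psi\|\le\varepsilon\}.$$

**COROLLARY 1.** *Under Conditions* C1–C3, *uniformly over bounded measurable $\rho$,*

$$\{\operatorname{Var}\rho(\hat\phi_n)\}^{1/2}\le\big(\tfrac32+o(1)\big)\,\omega_\rho(n^{-1/2}).$$

**REMARKS.** (i) Let $\rho$ be 1-Lipschitz and let $\mu_n$ be a median of $\rho(\hat\phi_n)$. Applying (1) to $\{\rho\le\mu_n\}$ and $\{\rho\ge\mu_n\}$ gives

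$$\liminf\Pr\{\sqrt n\,|\rho(\hat\phi_n)-\mu_n|\le r\}\ge2\mathsf N(r)-1 .$$

This reverses the bound for regular estimates in Theorem 4 of Wong and Severini (1991).

(ii) Suppose that the Hellinger distance is at most $C\|\phi-\psi\|$ on $\Phi$. The two-point bound [Donoho and Liu (1991)] then shows that the minimax root mean square error for $\rho$ is at least $c\,\omega_\rho(n^{-1/2})$. Hence a plug-in estimate that is slower at $\phi_0$ than the minimax rate is dominated by its bias, whether or not $\rho$ is smooth.

### 2.3. Estimation of smooth functionals

**DEFINITION.** A functional $\rho$ is *strictly differentiable* at $\phi_0$, with gradient $v^*\in\bar V$, if

$$\rho(\phi)-\rho(\psi)-\langle v^*,\phi-\psi\rangle=o(\|\phi-\psi\|)$$

as $\phi,\psi\to\phi_0$ in $(\Phi,\|\cdot\|_s)$. The point $\phi_0$ is *interior* if

$$V_0=\{h\in V:\ \phi_0\pm\varepsilon h\in\Phi\text{ for some }\varepsilon>0\}$$

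is dense in $\bar V$.

A continuous Fréchet derivative for the Fisher norm implies strict differentiability. No Hölder exponent is needed.

**THEOREM 2.** *Suppose that Conditions* C1–C3 *hold and that $\phi_0$ is interior. Let $\rho$ be bounded, measurable and strictly differentiable at $\phi_0$, and put $b_n=E\rho(\hat\phi_n)-\rho(\phi_0)$. Then*

$$E\Big[\sqrt n\{\rho(\hat\phi_n)-\rho(\phi_0)-b_n\}-\frac1{\sqrt n}\sum_{i=1}^n s[v^*](Y_i)\Big]^2\to0. \tag{2}$$

*For $h\in V_0$, under sampling from $\phi_n=\phi_0+h/\sqrt n$ and with the same constants $b_n$,*

$$\sqrt n\{\rho(\hat\phi_n)-\rho(\phi_n)-b_n\}\to_D N(0,\|v^*\|^2). \tag{3}$$

*In particular, $\rho(\hat\phi_n)$ is efficient, meaning that* (3) *holds with $b_n$ deleted, if and only if $\sqrt n\,b_n\to0$.*

**REMARKS.** (i) Linear functionals show that the constants in Theorem 1(i) and (ii) cannot be improved.

(ii) By Theorem 1(iii), conclusion (3) extends to every $o(n^{-1})$-MLE.

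(iii) The theorem does not bound $b_n$, and Example 3 shows that $\sqrt n\,b_n$ can be unbounded. It therefore does not by itself give confidence intervals for $\rho(\phi_0)$. The shift does cancel when two independent samples of equal size are compared, under equality of their parameters or local alternatives to it.

### 2.4. Semiparametric models

Let $\phi=(\theta,\lambda)$ with $\theta$ real. The functional $\rho(\phi)=\theta$ is linear. It has a gradient exactly when the minimal Fisher information $i_\theta$ is positive, and then $\|v^*\|^2=i_\theta^{-1}$. At an interior point satisfying C1–C3, positive information thus suffices for

$$n\operatorname{Var}\hat\theta_n\to i_\theta^{-1},\qquad \sqrt n(\hat\theta_n-E\hat\theta_n)\to_D N(0,i_\theta^{-1}). \tag{4}$$

In the Gaussian sequence model, the variance bound needs no entropy condition. With i.i.d. sampling it can fail at every entropy index below $1/2$.

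**THEOREM 3.** *Let $0<\alpha<1/2$ and $0\le\nu<(1-2\alpha)/4$. Let $g$ be Lipschitz on $[-1,1]$ with $g(0)=0$. There is a model, indexed by $(\theta,\lambda)$ in a compact convex set $\Phi$ containing $0$, with the following properties.*

(i) *The log-likelihood is concave, Conditions* C1 *and* C2 *hold at every point with constant $w$, and $H(\varepsilon)=O(\varepsilon^{-1/\alpha})$.*

(ii) *Each observation includes independent signs $Z,Z^*$ with means $\theta$ and $0$. Every $\phi_0\in r\Phi$, $0<r<1$, is interior. At such a point $v^*\in V_0$ and $i_\theta^{-1}=1-\theta_0^2$, so the sample mean $\bar Z$ is efficient.*

(iii) *At every such point, with probability tending to one, all maximizers of the likelihood satisfy*

$$\hat\theta_n=\bar Z+n^\nu g(\bar Z^*).$$

With $\nu=0$ and $g(x)=ax$, the estimate is regular and asymptotically normal about the true value, with variance $i_\theta^{-1}+a^2$. With $\nu>0$ and $g(x)=x$, no nonrandom centering makes $\sqrt n\,\hat\theta_n$ tight. The borderline case $H(\varepsilon)\asymp\varepsilon^{-2}$ is not decided here.

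## 3. Examples

In the first two examples, $\Lambda$ is a closed Hölder ball of order $p>d/2$ on $[0,1]^d$. Its supremum-norm entropy is $O(\varepsilon^{-d/p})$ [van der Vaart and Wellner (1996), Theorem 2.7.1]. Its differences satisfy the usual interpolation inequality

$$\|h\|_\infty\le C\|h\|_{L_2}^{2p/(2p+d)} . \tag{5}$$

**EXAMPLE 1 (Density estimation).** Let $p_\phi=e^\phi/\int e^\phi$, where $\Phi$ is any closed convex subset of $\Lambda_0=\{\phi\in\Lambda:\int\phi=0\}$. Here

$$l'_\phi[h]=h-P_\phi h,\qquad l''_\phi[h,k]=-\operatorname{Cov}_\phi(h,k).$$

Conditions C1, C2 and C3(a) hold with $\|h\|_s=\|h\|_\infty$ and $|h|_y=\|h\|_{L_2}$.

By Theorem 1, the error $\|\hat\phi_n-\phi_0\|$ has standard deviation at most $(1+o(1))n^{-1/2}$. By Corollary 1 and (5), the standard deviations of $\hat\phi_n(x)$ and of $\|\hat\phi_n-\phi_0\|_\infty$ are $O(n^{-p/(2p+d)})$.

Now let $\Phi=\Lambda_0$, and let the Hölder norm of $\phi_0$ be smaller than the radius. For any $f\in L_2$, the functional $P_\phi f$ has derivative $\operatorname{Cov}_\phi(f,\cdot)$, which is continuous in $\phi$. Theorem 2 gives

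$$n\operatorname{Var}(P_{\hat\phi_n}f-P_nf)\to0 .$$

This covers the fitted probability of every measurable set.

**EXAMPLE 2 (Semiparametric exponential family regression).** Let the response have log-density $y\eta-A(\eta)$, where $\eta=\theta x_1+\lambda(x_2)$, $\theta$ lies in a compact interval and $\lambda\in\Lambda$. Assume that the family is nondegenerate and that $\eta$ stays in a compact subset of the interior of the natural parameter space. Assume also that $|X_1|\le1$, that $X_2$ has a density bounded away from zero, and that $E\operatorname{Var}(X_1\mid X_2)>0$.

For $h=(a,k)$, take

$$\|h\|_s=|a|+\|k\|_\infty,\qquad |h|_{(x,y)}=|ax_1+k(x_2)|,\qquad w=C(1+|y|).$$

Conditions C1 and C2 hold, and $\|h\|^2\ge c(a^2+\|k\|_{L_2}^2)$. Since $K(\phi)\ge c\|\phi-\phi_0\|^2$, inequality (5) gives C3(b) with $q=2+d/p$.

Thus (4) holds when $\theta_0$ is not an endpoint and the norm of $\lambda_0$ is smaller than the radius. The least favorable direction is

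$$E[X_1A''(\eta_0)\mid X_2]\big/E[A''(\eta_0)\mid X_2].$$

It may be discontinuous everywhere, whereas (F2) requires it to be Hölder of order $p$.

**EXAMPLE 3 (A shift that is not negligible).** Observe a positive integer $X$ and a sign $R$, with

$$\Pr(X=j)=\pi_j\propto j^{-2},\qquad E(R\mid X=j)=\phi_j,\qquad |\phi_j|\le a_j=1/(2j).$$

In the supremum norm, $H(\varepsilon)=O(\varepsilon^{-1})$. Conditions C1–C3 hold with $|h|_y=|h_x|$. Take the interior point $\phi_{0j}=a_j/2$.

The estimate $\hat\phi_{nj}$ is the mean of the signs in cell $j$, truncated to $[-a_j,a_j]$; we set it to zero if the cell is empty. It has mean zero when $\phi_j=0$. Changing $\phi_j$ from $0$ to $a_j/2$ moves the law of the sample by at most $C(n\pi_ja_j^2)^{1/2}$ in total variation. Hence $E\hat\phi_{nj}\le a_j/4$ for $j>Cn^{1/4}$, and

$$\|E\hat\phi_n-\phi_0\|^2\ge c\sum_{j>Cn^{1/4}}j^{-4}\ge cn^{-3/4}.$$

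By the uniform boundedness principle, there is $v^*\in\bar V$ for which $\rho=\langle v^*,\cdot\rangle$ has $\limsup\sqrt n|b_n|=\infty$. Expansion (2) holds for this functional nevertheless.

## 4. Technical proofs

We use Dudley's bound in the following form [van der Vaart and Wellner (1996), Corollary 2.2.5]. Suppose that a separable process vanishes at some index and has sub-Gaussian increments for a metric with covering numbers $N(\varepsilon)$. Then the $L_8$ norm of its absolute supremum is at most $C\int_0^{\rm diam}\sqrt{1+\log N(\varepsilon)}\,d\varepsilon$.

**PROOF OF THE BASIC LEMMA.** Write $\hat m=m_{\hat\phi}$ and $\Delta_i=M_i-M_{i-1}$. Replace $Y_i$ by an independent copy $Y_i'$, and mark the resulting quantities with primes. Optimality gives

$$\hat m'(Y_i)-\hat m'(Y_i')\le S-S'\le\hat m(Y_i)-\hat m(Y_i').$$

Apply $E_i$. The middle term becomes $E_iS-E_{i-1}S$, and the right side becomes $M_i(Y_i)-PM_i$. The left side becomes

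$$M_{i-1}(Y_i)-E_{i-1}M_i(Y_i)=M_{i-1}(Y_i)-PM_{i-1}-E_{i-1}\Delta_i(Y_i).$$

Therefore $-E_{i-1}\|\Delta_i\|_\infty\le r_i\le2\|\Delta_i\|_\infty$. It remains to prove that

$$\Big(\sum_iE\|\Delta_i\|_\infty^2\Big)^{1/2}\le C\mathcal J. \tag{6}$$

Let $W$ be a random function taking at most $N$ values, all of supremum norm at most $a$. Let $\pi_i$ be its conditional law given $Y_1,\dots,Y_i$, and let $\mathcal H(\pi_i)$ be the Shannon entropy of that law. Pinsker's inequality and $E_{i-1}\pi_i=\pi_{i-1}$ give

$$E\|E_iW-E_{i-1}W\|_\infty^2\le a^2E\|\pi_i-\pi_{i-1}\|_1^2\le2a^2\{E\mathcal H(\pi_{i-1})-E\mathcal H(\pi_i)\}.$$

The sum over $i$ is at most $2a^2\log N$.

Let $a_0$ be the diameter of the class. Successive approximation by nets gives $\hat m=m^0+\sum_{k\ge1}W_k$, with uniform convergence. Here $m^0$ is nonrandom, $\|W_k\|_\infty\le3a_02^{-k}$, and $W_k$ takes at most $N(a_02^{-k})^2$ values. Minkowski's inequality now yields (6). □

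The entropy argument for a finitely valued $W$ is known from repeated games [Neyman (2013)]. Bound (6) is related by duality to the sequential chaining bounds of Rakhlin, Sridharan and Tewari (2015).

Conditions C1–C3 are in force until the proof of Theorem 3.

**LEMMA 1.** *There are $w_n\ge1$ and $\delta_n\ge n^{-1/2}$ such that $w_nJ(\delta_n)\to0$ and, for every $k$:*

(i) $P[w^21\{w>w_n\}]=O(n^{-k})$.

(ii) *Outside an event of probability $O(n^{-k})$, we have $\max_iw(Y_i)\le w_n$, and every $n^{-1}$-MLE is within $\delta_n/2$ of $\phi_0$ in $\|\cdot\|_s$.*

**PROOF.** Under C3(a), take $w_n=\sup w$. Under C3(b), assertion (i) holds with $w_n=n^a$ for every $a>0$. A diagonal choice then gives it for some $w_n=n^{o(1)}$. Put

$$m_\phi=(l_\phi-l_{\phi_0})1\{w\le w_n\}.$$

Then $\|m_\phi-m_\psi\|_\infty\le w_n\|\phi-\psi\|_s$. Monotonicity of $H$ gives $H(\varepsilon)\le J(1)^2\varepsilon^{-2}$ for $\varepsilon\le1$. By Hoeffding's inequality on an $n^{-1/4}$-net,

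$$\sup_\Phi|(P_n-P)m_\phi|\le Cw_nn^{-1/4}$$

with probability at least $1-2e^{-\sqrt n}$. By (i), $Pm_\phi=-K(\phi)+O(n^{-1})$ uniformly, and the truncation affects the sample with probability $O(n^{-k})$.

Outside these exceptional events, every $n^{-1}$-MLE satisfies $K(\phi)\le Cw_nn^{-1/4}$. Under (a), compactness, continuity of $K$ and C2 give a suitable $\delta_n\to0$. Under (b), take $\delta_n=n^{-1/(5q)}$, for which $J(\delta_n)$ decreases polynomially. □

From now on let

$$\Phi_n=\{\phi\in\Phi:\|\phi-\phi_0\|_s\le\delta_n\},\qquad L(\phi)=\sum_i m_\phi(Y_i),\qquad \kappa=C_0w_nJ(\delta_n),$$

where $C_0$ is a sufficiently large constant. Thus $\kappa\to0$, and we take $n$ large.

Let $\hat\phi$ be a measurable maximizer of $L$ over $\Phi_n$ that equals $\hat\phi_n$ on the event in Lemma 1(ii). It suffices to prove Theorems 1 and 2 for $\hat\phi$. Indeed, the rescaled functionals there have oscillation $O(\sqrt n)$, so the replacement has a vanishing effect in $L_2$.

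The next lemma compares observed and expected information down to distances $o(n^{-1/2})$. It adapts the empirical-norm argument of Guédon, Mendelson, Pajor and Tomczak-Jaegermann (2007); see also van de Geer (2014). We use the offset symmetrization of Liang, Rakhlin and Sridharan (2015).

**LEMMA 2.** *There is a random variable $\Omega\ge0$ with $(E\Omega^2)^{1/2}\le\kappa$ such that, for all $\phi\in\Phi_n$ and $h\in\Phi_n-\Phi_n$,*

$$\big|L''(\phi)[h,h]+n\|h\|^2\big|\le\kappa n\|h\|^2+\Omega .$$

**PROOF.** Put $J_n=J(\delta_n)$ and $a_h(y)=|h|_y^2$. Let $f_{\phi,h}$ denote any one of the three families $m''_\phi[h,h]/w_n$, $-m''_\phi[h,h]/w_n$ and $a_h$. By C1,

$$|f_{\phi,h}-f_{\psi,k}|\le\|h-k\|_s(|h|_y+|k|_y)+\|\phi-\psi\|_s|k|_y^2 .$$

Condition on the sample, and consider indices with $nP_na_h\le R^2$. Since $|k|_y\le2\delta_n\le1$, the Euclidean distance between the corresponding vectors of sample values is at most $2R(\|h-k\|_s+\|\phi-\psi\|_s)$.

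Let $\sigma_i$ be independent uniform signs, and let $T(R)$ be the supremum of $\sum\sigma_if_{\phi,h}(Y_i)$ over these indices. The index set has diameter $O(\delta_n)$ and entropy at most $3H(\varepsilon/C)$. Dudley's bound gives $\|T(R)\|_{L_8}\le CRJ_n$.

For $\eta>0$, set $R_j=2^jJ_n/\eta$. Then

$$\sup_{\phi,h}\Big\{\sum_i\sigma_if_{\phi,h}(Y_i)-\eta nP_na_h\Big\}\le T(R_0)+\sum_{j\ge0}\{T(R_{j+1})-\eta R_j^2\}_+ .$$

Because $(x-b)_+\le x^4/b^3$, the $j$th summand has $L_2$ norm at most $C4^{-j}J_n^2/\eta$. The right side therefore has $L_2$ norm at most $CJ_n^2/\eta$.

Introduce an independent second sample, apply Jensen's inequality, and exchange corresponding observations at random. The sum of $a_h$ over both samples is unchanged by these exchanges. It follows that

$$\Big\|\sup_{\phi,h}\{n(P_n-P)f_{\phi,h}-\eta n(P_n+P)a_h\}\Big\|_{L_2}\le CJ_n^2/\eta . \tag{7}$$

Take $f=a_h$ and $\eta=1/2$. This gives $nP_na_h\le3nPa_h+\Omega_1$ for all $h$, with $\|\Omega_1\|_{L_2}\le CJ_n^2$. Now use the other two families in (7), with $\eta=J_n$. By C2,

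$$n|(P_n-P)m''_\phi[h,h]|\le Cw_nJ_n\,n\|h\|^2+\Omega_2,\qquad\|\Omega_2\|_{L_2}\le Cw_nJ_n .$$

Finally, C1, C2 and Lemma 1(i) give

$$n\big|Pm''_\phi[h,h]+\|h\|^2\big|\le Cw_n\delta_n\,n\|h\|^2+O(n^{-1}).$$

Since $n^{-1/2}\le\delta_n\le J_n$, the lemma follows. □

We next perturb the likelihood by the functional itself, a device used for variance estimation by Kallus and McInerney (2022). Let $f$ be any function on $\Phi_n$ with

$$|f(\phi)-f(\psi)|\le\sqrt n\,\|\phi-\psi\|. \tag{8}$$

Put $t=\kappa^{1/4}$, and let $\hat\phi^f$ be a measurable maximizer of $L+tf$ over $\Phi_n$. Define

$$z=\hat\phi^f-\hat\phi,\qquad u=\frac{\sqrt n\,z}{t},\qquad D=\limsup_{r\downarrow0}\frac{|f(\hat\phi^f)-f(\hat\phi^f-rz)|}{r\sqrt n\,\|z\|},$$

with $D=0$ if $z=0$. Thus $0\le D\le1$. We write $o_2(1)$ for a variable that tends to zero in $L_2$, uniformly in $f$.

**LEMMA 3.** *Let $d_i=E_if(\hat\phi)-E_{i-1}f(\hat\phi)$. Uniformly over $f$ satisfying* (8):

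(i) $E\|u\|^4=O(1)$ *and* $\|u\|\le D+o_2(1)$.

(ii) $\sum_iE\{d_i-n^{-1/2}s[E_{i-1}u](Y_i)\}^2\to0$.

(iii) $\sum_iE\{d_i^2\min(1,|d_i|)\}\to0$.

**PROOF.** Put $G(r)=L(\hat\phi+rz)$ for $0\le r\le1$. Optimality of $\hat\phi$ gives $G'(0)\le0$. Optimality of $\hat\phi^f$ gives $G'(1)\ge-t^2D\|u\|$. By Lemma 2,

$$G''(r)\le-(1-\kappa)t^2\|u\|^2+\Omega . \tag{9}$$

Hence $(1-\kappa)\|u\|^2\le D\|u\|+\Omega/t^2$. Since $\|\Omega/t^2\|_{L_2}\le\sqrt\kappa$, this proves (i).

Let $S_0$ and $S_t$ be the maxima of $L$ and $L+tf$. Then

$$f(\hat\phi)\le(S_t-S_0)/t\le f(\hat\phi^f)\le f(\hat\phi)+t\|u\| .$$

The class $\{m_\phi:\phi\in\Phi_n\}$ has entropy integral $O(\kappa)$. Apply the Basic Lemma to both maxima, and use orthogonality of martingale differences for the error in the last display. With

$$U_i=E_{i-1}(m_{\hat\phi^f}-m_{\hat\phi})/t,\qquad \xi_i=U_i(Y_i)-PU_i,$$

we obtain

$$\sum_iE(d_i-\xi_i)^2=O(\kappa^2/t^2+t^2)\to0 . \tag{10}$$

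For $\phi\in\Phi_n$, C1 gives $|m'_\phi[u]-m'_{\phi_0}[u]|\le w_n\delta_n|u|_y$. Also $\|u\|_s\le\sqrt n$ for large $n$. Integrating along the segment from $\hat\phi$ to $\hat\phi^f$, and using C2 and Lemma 1(i), we find

$$\big\|\sqrt n\,(m_{\hat\phi^f}-m_{\hat\phi})/t-s[u]\big\|_{L_2(P)}\le C\kappa\|u\|+o(1).$$

Since $Y_i$ is independent of its predecessors, Jensen's inequality gives

$$\sum_iE\{\xi_i-n^{-1/2}s[E_{i-1}u](Y_i)\}^2\le E\{C\kappa\|u\|+o(1)\}^2\to0 .$$

This proves (ii), and also shows that $\sum E\xi_i^2=O(1)$. Finally, $|\xi_i|\le4w_n\delta_n/t\to0$ and

$$d_i^2\min(1,|d_i|)\le8|\xi_i|^3+4(d_i-\xi_i)^2.$$

Together with (10), this proves (iii). □

**PROOF OF THEOREM 1.** For (ii), apply Lemma 3 to $f=\sqrt n\rho$. Since $s$ is an isometry,

$$\{\operatorname{Var}f(\hat\phi)\}^{1/2}\le\Big(\frac1n\sum_iE\|E_{i-1}u\|^2\Big)^{1/2}+o(1)\le(E\|u\|^2)^{1/2}+o(1)\le1+o(1).$$

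For (iii), work on the event in Lemma 1(ii). If $\psi$ is an $\varepsilon_n$-MLE, then $\psi\in\Phi_n$ and $L'(\hat\phi)[\psi-\hat\phi]\le0$. Taylor's formula and Lemma 2 give

$$(1-\kappa)n\|\psi-\hat\phi\|^2\le2n\varepsilon_n+\Omega=o_p(1).$$

For (i), we derive the functional inequality of Bobkov (1997), following the martingale method of Capitaine, Hsu and Ledoux (1997) and Barthe and Maurey (2000).

Take any sequence of sets $A_n$. By passing to subsequences, assume that $\Pr\{\hat\phi\in A_n\}\to p$. The cases $p=0$ and $p=1$ are trivial, so let $0<p<1$. Put

$$f_n(\phi)=\min\{\sqrt n\operatorname{dist}(\phi,A_n),\,r+1\},\qquad X_n=f_n(\hat\phi).$$

We may also assume that $X_n\to_DX$. The distribution function $F$ of $X$ satisfies $F(0)\ge p$.

Let $g:[0,r+1]\to(0,1)$ be smooth and decreasing. Consider the bounded martingales

$$B_i=E_ig(X_n),\qquad Q_i=E_i|g'(X_n)|.$$

For a sufficiently large constant $a$, both $g\circ f_n/a$ and $g'\circ f_n/a$ satisfy (8). Lemma 3(iii) therefore gives

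$$\sum_iE(|\Delta B_i|^3+|\Delta Q_i|^3)\to0 . \tag{11}$$

For $f=g\circ f_n/a$, we have

$$aD\le|g'(f_n(\hat\phi^f))|\le|g'(X_n)|+Ct\|u\|.$$

Thus $a\|u\|\le|g'(X_n)|+o_2(1)$ by Lemma 3(i). Lemma 3(ii) now shows that

$$\{E_{i-1}(\Delta B_i)^2\}^{1/2}\le n^{-1/2}Q_{i-1}+e_i,\qquad\sum_iEe_i^2\to0.$$

By the Cauchy–Schwarz inequality,

$$\sum_iE\{E_{i-1}(\Delta B_i)^2-Q_{i-1}^2/n\}_+\to0 . \tag{12}$$

Let $I=\mathsf N'\circ\mathsf N^{-1}$, so that $II''=-1$, and put

$$\Gamma(b,q,\tau)=\{I(b)^2+\tau q^2\}^{1/2}.$$

This function is smooth and bounded away from zero on the compact range of arguments that occurs. We have $\partial_\tau\Gamma=q^2/(2\Gamma)$. By convexity of the Euclidean norm, the second derivative of $\Gamma$ in a direction $(x,y)$ of the $(b,q)$ plane is at least $II''x^2/\Gamma=-x^2/\Gamma$.

Write $\Gamma_i=\Gamma(B_i,Q_i,i/n)$. Taylor's formula gives

$$E_{i-1}\Gamma_i-\Gamma_{i-1}\ge\frac{Q_{i-1}^2/n-E_{i-1}(\Delta B_i)^2}{2\Gamma_{i-1}}-CE_{i-1}\big(|\Delta B_i|^3+|\Delta Q_i|^3+n^{-3/2}\big).$$

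Sum over $i$ and use (11) and (12). Then $E\Gamma_n\ge\Gamma_0-o(1)$, and in the limit

$$I(Eg(X))\le EI(g(X))+E|g'(X)| .$$

Take $g(y)=\mathsf N((x-y)/\sigma)$, where $x$ is a point of differentiability of $F$, and let $\sigma\to0$. The three terms converge to $I(F(x))$, $0$ and $F'(x)$. Hence $(\mathsf N^{-1}\circ F)'\ge1$ almost everywhere on $\{0<F<1\}$.

The increments of a nondecreasing function dominate the integral of its derivative. Consequently

$$\liminf\Pr\{X_n\le r\}\ge F(r-)\ge\mathsf N(\mathsf N^{-1}(p)+r).$$

The sequence $A_n$ was arbitrary, so (1) holds uniformly. □

**PROOF OF COROLLARY 1.** Write $\omega=\omega_\rho(n^{-1/2})$. Subdividing a segment gives

$$|\rho(\phi)-\rho(\psi)|\le\omega(1+\sqrt n\|\phi-\psi\|).$$

The function $\tilde\rho(\phi)=\inf_\psi\{\rho(\psi)+\omega\sqrt n\|\phi-\psi\|\}$ is therefore $\omega\sqrt n$-Lipschitz and satisfies $0\le\rho-\tilde\rho\le\omega$. Apply Theorem 1(ii) to $\tilde\rho$. The difference $(\rho-\tilde\rho)(\hat\phi_n)$ has standard deviation at most $\omega/2$. □

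**PROOF OF THEOREM 2.** After rescaling $\rho$, assume that $\|v^*\|\le1/2$. Then $f=\sqrt n\rho$ satisfies (8) for large $n$. By Lemma 3(i) and (ii), it suffices for (2) to show that $\|u-v^*\|\to0$ in probability.

Fix $h\in V_0$, choose $a>0$ with $\phi_0\pm h/a\in\Phi$, and put $e=\hat\phi-\phi_0$. The points

$$\psi_\pm=\hat\phi+\frac t{\sqrt n}(\pm h-ae)$$

are convex combinations of $\hat\phi$ and $\phi_0\pm h/a$. They belong to $\Phi_n$ with probability tending to one, because $\|e\|_s\le\delta_n/2$ with such probability and $t/\sqrt n=o(\delta_n)$.

Optimality gives $L'(\hat\phi)[-h-ae]\le0$. Using Lemma 2 along the segment from $\phi_0$ to $\hat\phi$, we obtain

$$L'(\hat\phi)[h-ae]\ge-2aL'(\hat\phi)[e]\ge-2a\{L'(\phi_0)[e]+\Omega\}.$$

Hoeffding's inequality, Dudley's bound and Lemma 1(i) show that

$$\sup_{\phi\in\Phi_n}|L'(\phi_0)[\phi-\phi_0]|=O_p(\sqrt n\,\kappa).$$

Since $\kappa/t^2\to0$ and $\|e\|\to0$, Taylor's formula and Lemma 2 yield

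$$\{L(\psi_+)-L(\hat\phi)\}/t^2\ge-\tfrac12\|h\|^2-o_p(1).$$

On the other hand, (9) gives

$$\{L(\hat\phi^f)-L(\hat\phi)\}/t^2\le-\tfrac12\|u\|^2+o_p(1).$$

Strict differentiability gives

$$\{f(\psi_+)-f(\hat\phi)\}/t=\langle v^*,h\rangle+o_p(1),\qquad\{f(\hat\phi^f)-f(\hat\phi)\}/t=\langle v^*,u\rangle+o_p(1).$$

Because $\hat\phi^f$ maximizes $L+tf$, these relations imply

$$\langle v^*,u\rangle-\tfrac12\|u\|^2\ge\langle v^*,h\rangle-\tfrac12\|h\|^2-o_p(1).$$

Equivalently, $\|u-v^*\|^2\le\|h-v^*\|^2+o_p(1)$. Density of $V_0$ proves (2).

By C1 and C2, the log-likelihood ratio of $\phi_n$ to $\phi_0$ is

$$n^{-1/2}\sum_i s[h](Y_i)-\tfrac12\|h\|^2+o_p(1).$$

Also $\sqrt n\{\rho(\phi_n)-\rho(\phi_0)\}\to\langle v^*,h\rangle$. Le Cam's third lemma now gives (3). □

**PROOF OF THEOREM 3.** Small spikes at the observations are a known cause of slow convergence [Birgé and Massart (1993)]. We arrange that the best fitting spikes are available only at a prescribed value of $\theta$.

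*The model.* Choose $\beta>\alpha$ with $\zeta=1/2-\beta>2\nu$. Put $N_j=2^j$ and $a_j=N_j^\zeta$ for $j\ge j_0$, where $N_{j_0}^{-\beta}\le1/2$.

An observation consists of signs $Z,Z^*$ and pairs $(X_j,R_j)$, $j\ge j_0$, where $X_j\in\{1,\dots,N_j^6\}$ and $R_j$ is a sign. Call $W_j=(Z,Z^*,X_j)$ its cell at level $j$. With respect to the uniform product measure, let

$$p_{\theta,\lambda}=(1+\theta Z)\prod_j\{1+R_j\lambda_j(W_j)\},\qquad\|(\theta,\lambda)\|_s=|\theta|+\sum_j\|\lambda_j\|_\infty .$$

For a set $S$ of $k$ cells at level $j$, let $\bar z_S$ and $\bar z_S^*$ be the averages of their first two coordinates. Define $T(S)$ by truncating $\bar z_S+k^\nu g(\bar z^*_S)$ to $[-1/2,1/2]$. Put

$$\eta_{jk}=a_j/\sqrt{\max(k,N_j)}.$$

Let $\mathcal Q_j$ be the convex hull of $(\pm1/2,0)$ and all points

$$(T(S),\ \eta_{jk}\,\sigma1_S),\qquad1\le k=|S|\le N_j^2,\quad\sigma:S\to\{-1,1\}.$$

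Finally, set

$$\Phi=\{(\theta,\lambda):(\theta,\lambda_j)\in\mathcal Q_j\text{ for every }j\}.$$

On this closed convex set, $\|\lambda_j\|_\infty\le N_j^{-\beta}$, and the Euclidean norm of $\lambda_j$ is at most $a_j$.

*Properties* (i) *and* (ii). To cover $\Phi$ at accuracy $\varepsilon$, we may discard the levels with $N_j>C\varepsilon^{-1/\beta}$. At the remaining levels, round toward zero to multiples of $\varepsilon'=c\varepsilon/\log(1/\varepsilon)$. At most $(a_j/\varepsilon')^2$ coordinates survive at level $j$. Thus $\Phi$ is compact, and

$$H(\varepsilon)\le C\log(1/\varepsilon)\sum_{N_j\le C\varepsilon^{-1/\beta}}(a_j/\varepsilon')^2=O\big(\varepsilon^{-1/\beta}\log^3(1/\varepsilon)\big)=O(\varepsilon^{-1/\alpha}).$$

The model is identifiable and its log-likelihood is concave. Direct differentiation verifies C1 and C2, with $w=16$ and $|(b,h)|_y^2=b^2+\sum_jh_j(W_j)^2$.

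If $(\theta,\lambda)\in\Phi$, then $(\theta,-\lambda)$ and $(-\theta,0)$ also belong to $\Phi$. Hence $-\Phi/3\subset\Phi$, and $V_0=V$ at every point of $r\Phi$. The nuisance scores have conditional mean zero given $Z$, so they are orthogonal to the score for $\theta$. Thus $v^*=(1-\theta_0^2)(1,0)$, which proves (ii).

*The profile likelihood.* Put

$$T_n=\bar Z+n^\nu g(\bar Z^*)=\theta_0+O_p(n^{\nu-1/2}).$$

The profile log-likelihood is $G_0(\theta)+\sum_jG_j(\theta)$, where

$$G_0(\theta)=\sum_i\log(1+\theta Z_i),\qquad G_j(\theta)=\max_{\lambda_j:(\theta,\lambda_j)\in\mathcal Q_j}L_j(\lambda_j),$$

and $L_j(\lambda_j)=\sum_i\log\{1+R_{ij}\lambda_j(W_{ij})\}$. All these functions are concave.

With probability tending to one, $|T_n|<1/2$ and the observed cells are distinct at every level with $N_j^2\ge n$. Indeed, the probability of a coincidence is at most $\sum_{N_j^2\ge n}n^2N_j^{-6}=O(n^{-1})$. We work on this event.

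*Levels with $N_j^2\ge n$.* Let $S_0$ be the set of observed cells, so that $T(S_0)=T_n$. Put $\ell(\lambda_j)=\sum_iR_{ij}\lambda_j(W_{ij})$. As functions of $k$, the height $\eta_{jk}$ is nonincreasing and $k\eta_{jk}$ is nondecreasing. At a generator of $\mathcal Q_j$, therefore,

$$\ell\le\eta_{jk}|S\cap S_0|\le n\eta_{jn}.$$

The bound $\ell\le n\eta_{jn}$ extends to $\mathcal Q_j$. Concavity of the logarithm gives

$$L_j(\lambda_j)\le n\log(1+\eta_{jn})-\tfrac23\{n\eta_{jn}-\ell(\lambda_j)\}. \tag{13}$$

The generator with support $S_0$ and the observed signs attains $n\log(1+\eta_{jn})$. Hence $G_j$ is maximized at $T_n$.

*The level with $N_j\le n<2N_j$.* For a generator with $|S|=k$, put $\Delta=1-|S\cap S_0|/\max(k,n)$. Then

$$\ell\le\frac{a_j|S\cap S_0|}{\sqrt k}\le a_j\sqrt n\,\sqrt{1-\Delta},\qquad n\eta_{jn}=a_j\sqrt n.$$

Thus $n\eta_{jn}-\ell\ge a_j\sqrt n\,\Delta/2$.

The uniform laws on $S$ and $S_0$ are at total variation distance $\Delta$, and $|k-n|\le\Delta\max(k,n)$. If $\Delta\le1/2$, these facts and the Lipschitz property of $g$ give

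$$|T(S)-T_n|\le Cn^\nu\Delta.$$

For $\Delta>1/2$ the same bound is trivial. Consequently

$$\ell(\lambda_j)+cn^{1/2+\zeta-\nu}|\theta-T_n|\le n\eta_{jn}$$

at every generator, including $(\pm1/2,0)$. The left side is convex, so the inequality holds throughout $\mathcal Q_j$. By (13),

$$G_j(\theta)\le G_j(T_n)-cn^{1/2+\zeta-\nu}|\theta-T_n|. \tag{14}$$

*Levels with $N_j^2<n$.* Since $\phi_0\in r\Phi$, the point $(\theta,\lambda_{0j})$ lies in $\mathcal Q_j$ whenever $|\theta-\theta_0|\le(1-r)/2$. On this fixed interval,

$$0\le G_j(\theta)-L_j(\lambda_{0j})\le2a_j|\nabla L_j(\lambda_{0j})|_2 .$$

The gradient is a sum of $n$ independent centered vectors of length at most $2$. Its expected length is therefore at most $2\sqrt n$. Since $\sum_{N_j^2<n}a_j=O(n^{\zeta/2})$, the sum of these $G_j$ has oscillation $O_p(n^{1/2+\zeta/2})$ on the interval. By concavity and $T_n\to_p\theta_0$, its supergradients at $T_n$ have the same order.

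Finally, $G_0'(T_n)=O_p(n^{1/2+\nu})$. Because $\zeta-\nu>\zeta/2>\nu$, the slope in (14) dominates both of these quantities. The remaining levels are maximized at $T_n$. With probability tending to one, $T_n$ is therefore the unique maximizer of the profile likelihood. □

## REFERENCES

BARTHE, F. and MAUREY, B. (2000). Some remarks on isoperimetry of Gaussian type. *Ann. Inst. H. Poincaré Probab. Statist.* **36** 419–434.

BICKEL, P. J. and RITOV, Y. (2003). Nonparametric estimators which can be "plugged-in." *Ann. Statist.* **31** 1033–1053.

BIRGÉ, L. and MASSART, P. (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* **97** 113–150.

BOBKOV, S. G. (1997). An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Ann. Probab.* **25** 206–214.

BORELL, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* **30** 207–216.

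CAPITAINE, M., HSU, E. P. and LEDOUX, M. (1997). Martingale representation and a simple proof of logarithmic Sobolev inequalities on path spaces. *Electron. Comm. Probab.* **2** 71–81.

CHATTERJEE, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* **42** 2340–2381.

DEL BARRIO, E. and LOUBES, J.-M. (2019). Central limit theorems for empirical transportation cost in general dimension. *Ann. Probab.* **47** 926–951.

DONOHO, D. L. and LIU, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19** 633–667.

GUÉDON, O., MENDELSON, S., PAJOR, A. and TOMCZAK-JAEGERMANN, N. (2007). Subspaces and orthogonal decompositions generated by bounded orthogonal systems. *Positivity* **11** 269–283.

KALLUS, N. and MCINERNEY, J. (2022). The implicit delta method. *Adv. Neural Inf. Process. Syst.* **35**.

KUR, G., PUTTERMAN, E. and RAKHLIN, A. (2023). On the variance, admissibility, and stability of empirical risk minimization. arXiv:2305.18508.

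LIANG, T., RAKHLIN, A. and SRIDHARAN, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. *Proc. 28th Conference on Learning Theory* 1260–1285.

LOUART, C. (2026). A central limit theorem for regularized M-estimators. arXiv:2608.15034.

MURPHY, S. A. and VAN DER VAART, A. W. (2000). On profile likelihood. *J. Amer. Statist. Assoc.* **95** 449–465.

NEYMAN, A. (2013). The maximal variation of martingales of probabilities and repeated games with incomplete information. *J. Theoret. Probab.* **26** 557–567.

NICKL, R. (2007). Donsker-type theorems for nonparametric maximum likelihood estimators. *Probab. Theory Related Fields* **138** 411–449.

RAKHLIN, A., SRIDHARAN, K. and TEWARI, A. (2015). Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields* **161** 111–153.

RITOV, Y. and BICKEL, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* **18** 925–938.

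SHEN, X. (1997). On methods of sieves and penalization. *Ann. Statist.* **25** 2555–2591.

VAN DE GEER, S. (2014). On the uniform convergence of empirical norms and inner products, with application to causal inference. *Electron. J. Stat.* **8** 543–574.

VAN DE GEER, S. and WAINWRIGHT, M. J. (2017). On concentration for (regularized) empirical risk minimization. *Sankhyā A* **79** 159–200.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

WANG, X. (2026). Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456.

WONG, W. H. and SEVERINI, T. A. (1991). On maximum likelihood estimation in infinite dimensional parameter spaces. *Ann. Statist.* **19** 603–632.
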